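\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsthm,amsmath,amssymb,enumitem,algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\hg}{\widehat g}
\newcommand{\hV}{\widehat V}

\title{Transported Advantage Estimation:\\ From Nonparametric to Parametric Rates in LLM Reasoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Reinforcement learning for large language models needs the expected reward of each prompt under a policy that changes at every step. Kernelized advantage estimation smooths the $N$ past rewards of a prompt and attains mean squared error $O(N^{-2/3})$ under a $1/i$ learning rate. We prove that no method based on rewards alone can improve this rate in the worst case.

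We then remove the barrier by evaluating each new completion under two frozen checkpoints. Under the same assumptions, the error is at most $(\sigma^2+o(1))/N$, where $\sigma^2$ is the expected current reward variance. This is the error of $N$ fresh samples from the current policy. The cumulative error falls from order $n^{1/3}$ to order $\log n$, with the exact minimax constant. For learning rates $i^{-\alpha}$ with $3/5\le\alpha<1$, we show that the minimax cumulative error has order $n^{(1-\alpha)/2}$. Sharper oracle properties for the gradient and the learned policy follow.
\end{abstract}

\section{Introduction}

Large language models (LLMs) are commonly trained to reason by policy gradient algorithms \citep{williams1992}. To reduce noise, these algorithms subtract from each reward an estimate of the prompt's value, that is, its expected reward under the current policy. A value network is costly to train. Group relative policy optimization \citep[GRPO,][]{shao2024} uses an average over several completions, which is inaccurate when only a few can be afforded.

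\citet{gong2026} proposed kernelized advantage estimation (KAE) for this situation. KAE regresses a prompt's past rewards on the iteration index. Their main results bound its mean squared error (MSE) by $O(N^{-2/3})$, where $N$ counts the prompt's completions, and deduce an oracle property: asymptotically, the gradient MSE and the suboptimality bound match those of an algorithm that knows the values. The exponent $2/3$ is the optimal one for Lipschitz regression \citep{stone1982}.

Training differs from regression in one respect. The target moves only because the learner changes its policy, and the learner can compute likelihoods under both the old and the new policy. We use this information to construct \emph{transported advantage estimation} (TAE), and obtain the following results.
\begin{enumerate}[leftmargin=*]
\item \textbf{Value estimation}. Under the assumptions that give $N^{-2/3}$ for KAE, TAE is asymptotically as accurate as $N$ fresh samples (Theorem~\ref{thm:value}). Its cumulative error has the optimal leading constant, whereas no reward-only method beats $N^{-2/3}$ (Theorem~\ref{thm:lower} \& Corollary~\ref{coro}). TAE is also rate-optimal for a range of slower learning rate decays (Theorem~\ref{thm:slow}).
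\item \textbf{Gradient estimation}. The excess MSE over the oracle at iteration $i$ improves from $O(i^{-2/3})$ to $O(i^{-1})$ (Theorem~\ref{thm:grad}).
\item \textbf{Policy optimization}. The remainder in the suboptimality bound can be as small as $O(n^{-2})$. With Lipschitz scores, we also compare the actual expected rewards of TAE and an oracle, without a Polyak--\L ojasiewicz (PL) condition (Theorem~\ref{thm:policy}).
\end{enumerate}

\subsection{Related Work}

\textbf{LLM reasoning}. Rewards have also been pooled over time by Kalman filters and discounted Bayesian updates \citep{wang2025,xu2025,kim2026}, and across prompts by shrinkage or reweighting \citep{zeng2025,basis2026}. \citet{zhou2026} prove an oracle property for GRPO as the group size grows. For a fixed group size, the bound of \citet{gong2026} is the best published rate that we know for this problem.

\textbf{Recursive variance reduction}. Correcting an old estimate by evaluating a new sample at two parameters is the idea behind SARAH \citep{nguyen2017} and STORM \citep{cutkosky2019}. Importance weights were used for variance-reduced policy gradients by \citet{papini2018}. The running-average gain appears in ROOT-SGD \citep{li2022}, which estimates the minimizer of a strongly convex objective. Closest to our estimator are the multi-block tracker of \citet{jiang2022} and the online loss estimator of \citet{pardeshi2025}. Our recursion is of the same type, and the order bound in Theorem~\ref{thm:value}(i) is an adaptation of their technique.

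These trackers correct after every step. With gain $a$ and learning rate $\eta$, the bound of \citet[Lemma 1]{jiang2022} balances terms of order $a$ and $\eta^2/a$. The correction noise is therefore as large as the sampling noise, and $\eta_i\asymp i^{-\alpha}$ leads to a cumulative bound of order $n^{1-\alpha}$. We correct over growing blocks of iterations. This gives the exact constant for $\alpha=1$, and the optimal order $n^{(1-\alpha)/2}$ for $3/5\le\alpha<1$. Our lower bounds use classical Beta priors \citep{hodges1950} and testing arguments \citep{tsybakov2009}. The additional difficulty is that the moving target must be produced by the training algorithm itself.

\section{Preliminaries: Value Estimation during Training}

Let $\mathcal X$ contain $m$ prompts. A completion $Y$ of $x$ is drawn from a positive probability mass function $\pi_\theta(\cdot|x)$ on a countable set and earns reward $Z=r(x,Y)$. The parameter ranges over a convex set $\Theta\subseteq\mathbb R^d$ containing all iterates considered. Write $V_\theta(x)$ and $\sigma_\theta^2(x)$ for the mean and variance of $Z$, and put
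\[
S_\theta(x,y)=\nabla_\theta\log\pi_\theta(y|x),\qquad J(\theta)=\frac1m\sum_xV_\theta(x).
\]
Starting from a fixed $\theta_1$, iteration $i$ draws a minibatch $\B_i$ of $B$ prompts and $G\ge1$ independent completions for each. It then sets
\begin{equation}\label{eq:update}
\theta_{i+1}=\theta_i+\eta_i\hg_i,\qquad
\hg_i=\frac1{BG}\sum_{x\in\B_i}\sum_{g=1}^G\big(Z_i^{(x,g)}-b_i^{(x,g)}\big)S_{\theta_i}(x,Y_i^{(x,g)}).
\end{equation}

A \emph{procedure} chooses the baselines $b_i^{(x,g)}\in[0,1]$ and reports estimates $\hV_i(x)$. It may use the policy family, $\theta_1$ and the data through iteration $i$, except that a baseline may not depend on its own completion or reward. It does not know $r$. A procedure is \emph{reward-only} if its baselines and estimates are fixed functions of the record of iterations, prompts and rewards. KAE is reward-only when it is clipped to $[0,1]$ or given the Nadaraya--Watson normalization used in its implementation.

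We measure accuracy by
\[
R_i(x)=\E\big[\{\hV_i(x)-V_{\theta_i}(x)\}^2\,\big|\,x\in\B_i\big].
\]
Let $p=B/m$, and let $N_i=pGi$ be the expected number of completions of a prompt by iteration $i$. \citet{gong2026} state their value bound given the realized number and average over it in their gradient theorem. We average throughout.

\section{Transported Advantage Estimation}

For any constant $v$, a completion drawn from $\pi_\theta$ satisfies
\[
\E\Big[\frac{\pi_{\theta'}(Y|x)-\pi_{\theta''}(Y|x)}{\pi_\theta(Y|x)}(Z-v)\Big]=V_{\theta'}(x)-V_{\theta''}(x).
\]
New completions can thus carry an old average from $\theta''$ to $\theta'$ without bias. Blocks help because, when gradient noise dominates, $\ell$ steps of size $\eta$ move the parameter by about $\sqrt\ell\eta$. The next $\ell$ samples measure the resulting change in value with variance of order $\eta^2$. Measuring each step separately would cost $\ell\eta^2$.

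Set $\ell_k=\lceil k^{2/3}\rceil$, $T_0=0$ and $T_k=\ell_1+\dots+\ell_k$. The $k$th block is $I_k=\{T_{k-1}+1,\dots,T_k\}$, and its checkpoint is $\vartheta_k=\theta_{T_{k-1}+1}$. Let $\vartheta_0=\theta_1$.

\begin{algorithm}[h]
\caption{Transported Advantage Estimation (TAE).}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\theta_1$, learning rates $\eta_i$, gains $a_k$ (by default $a_k=\ell_k/T_k$). Set $v_1\equiv1/2$.
\FOR{$k=1,2,\dots$}
\FOR{$i\in I_k$}
\STATE Perform \eqref{eq:update} with $b_i^{(x,g)}=\hV_i(x)=v_k(x)$.
\STATE For each sampled completion, evaluate
$W_i(x,y)=\dfrac{\pi_{\vartheta_k}(y|x)-(1-a_k)\pi_{\vartheta_{k-1}}(y|x)}{\pi_{\theta_i}(y|x)}$.
\STATE Set $U_i(x)=(pG)^{-1}\sum_gW_i(x,Y_i^{(x,g)})\{Z_i^{(x,g)}-v_k(x)\}$ for $x\in\B_i$, and $U_i(x)=0$ otherwise.
\ENDFOR
\STATE Let $v_{k+1}(x)$ be $v_k(x)+\ell_k^{-1}\sum_{i\in I_k}U_i(x)$, clipped to $[0,1]$.
\ENDFOR
\end{algorithmic}
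\end{algorithm}

TAE stores two numbers per prompt and two frozen checkpoints. It needs two additional likelihood evaluations per completion, but no additional generation or backpropagation.

\section{Theoretical Results}

\textbf{Summary}. We first bound the value error and show that the bounds are optimal. We then turn to the gradient and the policy. All proofs are in the appendix.

\begin{assumption}[Prompt sampling]\label{a:iid}
Each $\B_i$ is a uniformly random $B$-subset of $\mathcal X$, independent of the past.
\end{assumption}
\begin{assumption}[Boundedness]\label{a:bd}
$0\le r\le1$ and $\|S_\theta(x,y)\|\le M$ for all $\theta,x,y$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a:sm}
$\nabla J$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Learning rate]\label{a:lr}
$\eta_i=\beta/i$ for some $\beta>0$.
\end{assumption}

After rescaling rewards, these conditions are contained in Assumptions 1, 2, 4 and 5 of \citet{gong2026}.

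\begin{theorem}[Efficiency of value estimator]\label{thm:value}
Under Assumptions \ref{a:iid}--\ref{a:lr}, TAE satisfies the following for every prompt $x$.
\begin{enumerate}[label=(\roman*)]
\item For all $i$, $R_i(x)\le C/(pi)$. This part does not need Assumption~\ref{a:sm}.
\item As $i\to\infty$ with the problem fixed,
\[
R_i(x)\le\frac{\E\sigma^2_{\theta_i}(x)+o(1)}{N_i}.
\]
\item For all $n$,
\[
\sum_{i=1}^nR_i(x)\le\frac{m}{4BG}\log n+\frac Cp\log\frac ep .
\]
\end{enumerate}
Here $C$ depends only on $(\beta,M)$ in (i), and only on $(\beta,M,L)$ in (iii).
\end{theorem}

Part (ii) says that, to first order, nothing is lost because the completions came from earlier policies. It requires neither convergence of $\theta_i$ nor a PL condition. The bounds in (i) and (iii) do not involve the dimension $d$.

For the lower bounds, fix $m,B,G,\beta$ and $M,L>0$. Let $\mathcal P$ be the class of policy families, reward functions and initial points that satisfy Assumptions \ref{a:bd} and \ref{a:sm} with $\Theta=\mathbb R^d$ for some $d$.

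\begin{theorem}[Lower bounds]\label{thm:lower}
Suppose Assumptions \ref{a:iid} and \ref{a:lr} hold, and fix $x$. There are $c,C>0$ such that the following hold for all large $n$.
\begin{enumerate}[label=(\roman*)]
\item Every procedure satisfies
\[
\sup_{\mathcal P}R_n(x)\ge\frac1{4(1+\sqrt{N_n+G})^2},\qquad
\sup_{\mathcal P}\sum_{i\le n}R_i(x)\ge\frac m{4BG}(\log n-\log\log n)-C.
\]
\item If $m\ge2$, every reward-only procedure satisfies
\[
\sup_{\mathcal P}R_n(x)\ge cn^{-2/3},\qquad \sup_{\mathcal P}\sum_{i\le n}R_i(x)\ge cn^{1/3}.
\]
\end{enumerate}
\end{theorem}

Let $\mathcal R_n=\inf\sup_{\mathcal P}\sum_{i\le n}R_i(x)$, with the infimum over all procedures. Theorems \ref{thm:value}(iii) and \ref{thm:lower}(i) immediately give the following.

\begin{corollary}[Exact minimax constant]\label{coro}
Under Assumptions \ref{a:iid} and \ref{a:lr}, $\mathcal R_n=\frac m{4BG}\log n+O(\log\log n)$, and TAE attains this expansion.
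\end{corollary}

\begin{remark}
Theorem~\ref{thm:lower}(ii) shows that the rate of KAE is optimal for the information it uses. No other kernel, data-driven bandwidth or pooling of rewards across prompts improves it over $\mathcal P$. We claim no such separation under an additional PL condition.
\end{remark}

The next result goes beyond the $1/i$ schedule.

\begin{theorem}[Slower learning rate decay]\label{thm:slow}
Suppose Assumption \ref{a:iid} holds, $m\ge2$, and $\eta_i=\beta i^{-\alpha}$ with $3/5\le\alpha<1$. Then
\[
\mathcal R_n\asymp n^{(1-\alpha)/2},
\]
and TAE with $a_k=k^{-(1+5\alpha)/6}$ attains this order. The lower bound holds for all $1/2<\alpha<1$.
\end{theorem}

We next consider the gradient. Let $\hg_i^{\,\rm or}$ be \eqref{eq:update} with the same samples and the baselines $V_{\theta_i}(x)$. Gradient MSEs are taken relative to $\nabla J(\theta_i)$. The following is Assumption 6 of \citet{gong2026}.

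\begin{assumption}[Uncorrelatedness]\label{a:un}
For every $\theta$ and $x$, $Z$ and $\|S_\theta(x,Y)\|^2$ are uncorrelated under $\pi_\theta(\cdot|x)$.
\end{assumption}

\begin{theorem}[Oracle property of gradient estimator]\label{thm:grad}
Under Assumptions \ref{a:iid}, \ref{a:bd} and \ref{a:lr}, TAE satisfies
\[
\E\|\hg_i-\hg_i^{\,\rm or}\|^2\le\frac{C(\beta,M)\,m}{B^2G\,i}.
\]
Under Assumption~\ref{a:un}, the left side equals $\mathrm{MSE}(\hg_i)-\mathrm{MSE}(\hg_i^{\,\rm or})$. In contrast, if $m\ge2$ and a reward-only procedure computes one baseline per prompt from earlier iterations, then the supremum of the left side over $\mathcal P$ is at least $ci^{-2/3}$ for large $i$.
\end{theorem}

Finally, let $\Delta_i=\sup_\Theta J-\E J(\theta_i)$ be the expected suboptimality gap.

\begin{assumption}[PL condition along the iterates]\label{a:pl}
For some $\mu$ with $\kappa:=2\mu\beta>1$, $\E\|\nabla J(\theta_i)\|^2\ge2\mu\Delta_i$ for all $i$.
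\end{assumption}

This is implied by Assumption 7 of \citet{gong2026}.

\begin{theorem}[Oracle property of the policy]\label{thm:policy}
Run TAE under Assumptions \ref{a:iid}--\ref{a:lr}.
\begin{enumerate}[label=(\roman*)]
\item Suppose Assumptions \ref{a:un} and \ref{a:pl} hold, and let $\nu$ be the supremum over $\theta$ of the oracle gradient MSE. Then
\[
\Delta_n\le\frac{L\beta^2\nu}{2(\kappa-1)n}+
\begin{cases}O(n^{-\kappa}),&\kappa<2,\\ O(n^{-2}\log n),&\kappa=2,\\ O(n^{-2}),&\kappa>2.\end{cases}
\]
\item Suppose instead that $S_\theta(x,y)$ is Lipschitz in $\theta$, uniformly in $(x,y)$. Fix $\rho\in(0,1)$. Let $\theta_i'$ follow TAE until iteration $\lceil\rho n\rceil$ and use the true values as baselines from then on. The two runs can be coupled so that
\[
\E\|\theta_n-\theta_n'\|^2=O(n^{-2}),\qquad |\E J(\theta_n)-\E J(\theta'_n)|=o(n^{-1}).
\]
Under Assumption~\ref{a:pl}, the last difference is $O(n^{-3/2})$.
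\end{enumerate}
\end{theorem}

For comparison, Theorems 2 and 3 of \citet{gong2026} leave a remainder of order at least $n^{-5/3}$ for every $\kappa$. Their policy oracle property compares two upper bounds. Part (ii) compares the policies themselves, at the price of Lipschitz scores and a shared initial phase. Knowing the true values during the last $99\%$ of training changes the final parameter only by the order of one gradient step.

\section{Conclusion}

The rate $N^{-2/3}$ is the cost of estimating values from rewards alone. Likelihoods under two checkpoints suffice to recover the parametric rate with its optimal constant. The results are theoretical, the remainder constants have not been optimized, and the checkpoints require memory that KAE does not. The minimax cumulative error for $\alpha<3/5$, including constant learning rates, is not settled here.

\appendix
\section{Proofs}

Let $\F_i$ contain the data before iteration $i$, and put $\gamma_i^2=\E\|\nabla J(\theta_i)\|^2$. The score has mean zero, and a baseline does not depend on its own completion. Hence every procedure satisfies
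\begin{equation}\label{eq:unb}
\E(\hg_i|\F_i)=\nabla J(\theta_i),\qquad\|\hg_i\|\le M.
\end{equation}
When analyzing TAE, we fix $x$ and omit it. For $i\in I_k$, let $\E_i$ denote expectation over one completion from $\pi_{\theta_i}(\cdot|x)$ given $\F_i$, and define
\begin{gather*}
e_k=v_k-V_{\vartheta_{k-1}},\qquad\varepsilon_i=v_k-V_{\theta_i},\qquad d_i=\|\theta_i-\vartheta_k\|+\|\theta_i-\vartheta_{k-1}\|,\\
\bar\eta_k=k^{-5\alpha/3},\qquad\Gamma_k=\sum_{j\in I_{k-1}\cup I_k}\gamma_j^2\quad(I_0=\emptyset).
\end{gather*}
Here $\alpha=1$ under Assumption~\ref{a:lr}. As $\B_i$ is independent of $\F_i$, we have $R_i=\E\varepsilon_i^2$. Every $j\in I_{k-1}\cup I_k$ satisfies $j\asymp k^{5/3}$ and $\eta_j\asymp\bar\eta_k$. Constants $c,C$ may change between occurrences. The lemmas are in Appendix~\ref{sec:lem}.

\subsection{Proof of Theorem \ref{thm:value}}

For $i\in I_k$ put $\delta_i=kd_i$ and $s_i=\E U_i^2/a_k^2$. Since $a_k\asymp1/k$, Lemma~\ref{lem:block} gives $\delta_i\le C$ and $s_i\le C/p$. Multiply \eqref{eq:rec} by $T_k^2$ and use $(1-a_k)T_k=T_{k-1}$. Telescoping gives
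\[
T_k^2\,\E e_{k+1}^2\le\sum_{j\le T_k}s_j.
\]
For $i\in I_k$ and $k\ge2$, we have $i/T_{k-1}\le1+C/k$ and $|\varepsilon_i-e_k|\le C/k\le Ci^{-3/5}$. Therefore $\E e_k^2\le C/(pi)$, and (i) follows. Expanding $\varepsilon_i^2$ and applying Cauchy--Schwarz also gives
\begin{equation}\label{eq:master}
R_i\le\frac1{i^2}\sum_{j<i}s_j+\frac Cp\,i^{-11/10}.
\end{equation}
Both statements are trivial for $i=1$.

Now use Assumption~\ref{a:sm}. By \eqref{eq:d}, $\E\delta_i^2\le Ck^{-2/3}(\Gamma_k+1)$, and hence
\begin{equation}\label{eq:delta}
\sum_{i\ge1}\frac{\E\delta_i^2}i\le C\sum_{k\ge1}k^{-5/3}(\Gamma_k+1)\le C.
\end{equation}
Write $v=v_k$ and $W_i/a_k=1+H$. Then $\E_iH=0$ and $|H|\le C\delta_i\le C$. As $|\E_i[(1+H)(Z-v)]|\le|\varepsilon_i|+C\delta_i$, equation \eqref{eq:U} yields
\begin{equation}\label{eq:s}
pGs_i\le\E\,\E_i[(1+H)^2(Z-v)^2]+CG(R_i+\E\delta_i^2).
\end{equation}

\textbf{Part (ii)}. The inner expectation in \eqref{eq:s} is at most $\sigma^2_{\theta_i}+\varepsilon_i^2+C\delta_i$. Thus
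\[
pGs_i\le\E\sigma_{\theta_i}^2+CG(R_i+\E\delta_i).
\]
The averages $i^{-1}\sum_{j\le i}R_j$ tend to zero by (i). The averages of $\E\delta_j$ tend to zero by \eqref{eq:delta}, Kronecker's lemma and Cauchy--Schwarz. For $\rho\in(0,1)$, splitting the sum at $\rho i$ and using Lemmas \ref{lem:ratio} and \ref{lem:move}(c) gives
\[
\Big|\frac1i\sum_{j\le i}\E\sigma_{\theta_j}^2-\E\sigma_{\theta_i}^2\Big|\le\rho+C(\zeta_{\lceil\rho i\rceil}/\rho)^{1/2}.
\]
Let $i\to\infty$ and then $\rho\to0$. Substitution in \eqref{eq:master} proves (ii).

\textbf{Part (iii)}. Here we must avoid the term linear in $\delta_i$. Let $t=1-2v$. Since $Z^2\le Z$,
\[
(Z-v)^2\le\tfrac14-\tfrac14t^2+t(Z-v).
\]
Put $A=\E_i(1+H)^2$ and $Q=\E_i[(1+H)^2(Z-v)]$. Then $1\le A\le1+C\delta_i^2$ and $|Q|\le|\varepsilon_i|+C\delta_i$. It follows that
\[
\E_i[(1+H)^2(Z-v)^2]\le\frac A4-\frac{t^2}4+tQ\le\frac A4+Q^2\le\frac14+C(\varepsilon_i^2+\delta_i^2).
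\]
Insert this in \eqref{eq:s} and sum \eqref{eq:master}. Since $\sum_{i\le n}(i-1)/i^2\le\log n$ and $\sum_{i>j}i^{-2}\le1/j$,
\[
\sum_{i\le n}R_i\le\frac{\log n}{4pG}+\frac Cp\Big(1+\sum_{j\ge1}\frac{R_j+\E\delta_j^2}j\Big).
\]
By \eqref{eq:delta} and $R_j\le\min\{1,C/(pj)\}$, the last sum is at most $C\log(e/p)$. \qed

\subsection{Proof of Theorem \ref{thm:lower}}

When bounding $R_i(x)$, we condition throughout on $x\in\B_i$. This does not affect earlier iterations.

\textbf{Part (i)}. Take a policy that does not depend on $\theta$. Let the rewards of $x$ be Bernoulli$(q)$ with $q\sim\mathrm{Beta}(\tau/2,\tau/2)$, and let all other rewards be zero. After $N$ observations, the expected posterior variance of $q$ is $\tau/\{4(\tau+1)(\tau+N)\}$. This is convex and decreasing in $N$. The number of observations through iteration $i$ is independent of $q$ and has mean at most $N_i+G$. The Bayes risk is therefore at least
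\[
\frac{\tau}{4(\tau+1)(\tau+N_i+G)}.
\]
For the first claim take $\tau=\sqrt{N_n+G}$. For the second take $\tau=\log n$ and compare the sum with an integral. Lemma~\ref{lem:label} transfers both bounds to deterministic rewards.

\textbf{Part (ii): construction}. Let $\lambda\le1/40$ be a small positive constant depending only on $M,L,\beta,B,G$. Put
\[
w=\lfloor n^{2/3}\rfloor,\qquad h=\frac{\lambda\beta w}{8n},\qquad F(u)=\int_0^u(3-|t-3|)_+\,dt.
\]
Thus $0\le F\le9$, $0\le F'\le3$, and $F'(u)=u$ on $[0,3]$. Let $\phi(t)=\cos^2(\pi t/2)\mathbf 1(|t|\le1)$, whose integer translates sum to one. For independent uniform signs $\omega_l$, define
\[
\psi(u)=\frac h{32}\sum_{l:\,1/3\le lh\le2}\omega_l\,\phi(u/h-l).
\]
For large $n$, $\psi$ is supported in $[1/4,3]$ and $|\psi'|\le\pi/32$. Hence $|\psi'|\le F'/2$.

The parameter is a scalar $u$, and $Z=Y\in\{0,1\}$. Set $\chi_x=1$, $\chi_{x'}=-1$ for one other prompt $x'$, and $\chi_z=0$ for the rest. Prompt $z$ has success probability
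\[
q_z(u)=\tfrac12+\lambda\{F(u)+\chi_z\psi(u)\}\in[\tfrac14,\tfrac34].
\]
Then $J=1/2+\lambda F$ and $\lambda F'/2\le q_z'\le3\lambda F'/2$. The score is at most $18\lambda$ in absolute value and $J'$ is $\lambda$-Lipschitz, so the instances lie in $\mathcal P$ for small $\lambda$. Each summand in \eqref{eq:update} is either $(1-b)q_z'/q_z$ or $bq_z'/(1-q_z)$. Consequently
\begin{equation}\label{eq:mono}
0\le\hg_j\le6\lambda F'(u_j),\qquad\E(\hg_j|\F_j,\omega)=\lambda F'(u_j).
\end{equation}
In particular, the iterates never decrease.

\textbf{Location of the iterates}. Let $P_j=\prod_{l<j}(1+\lambda\eta_l)$ and start at $u_1=1/P_n$. Given $\omega$, the process $u_jP_n/P_j$, stopped when $u_j$ first exceeds $3$, is a martingale starting at one. By \eqref{eq:mono}, its second moment is at most $\exp(36\lambda^2\sum_j\eta_j^2)$. For small $\lambda$, Kolmogorov's maximal inequality keeps it in $[0.9,1.1]$ with probability at least $1/2$. On this event it is not stopped by time $n$, because $P_j\le P_n$. Also $P_t/P_n\ge e^{-3\lambda\beta}$ for $n/4\le t\le n$. For each such $t$ and small $\lambda$, we conclude that
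\begin{equation}\label{eq:loc}
\mathbb P(1/2\le u_t\le3/2)\ge1/2.
\end{equation}

Fix $i\in[n/2,n]$ and set $t=i-w$, which is at least $n/4$ for large $n$. Condition on a history before iteration $t$, including $u_1,\dots,u_t$, with $u_t\in[1/2,3/2]$. For $t\le j\le i$ we have $\beta/n\le\eta_j\le4\beta/n$, so \eqref{eq:mono} gives $0\le u_j-u_t\le576h$. For large $n$ these iterates stay in $[1/2,3]$. Thus, for every $\omega$ compatible with the history, $u_i$ has conditional mean $\bar u=u_tP_i/P_t\ge u_t+4h$ and conditional variance $O(w/n^2)=o(h^2)$. For large $n$,
\begin{equation}\label{eq:conc}
\mathbb P(|u_i-\bar u|>h/200\mid\text{history},\omega)\le1/8.
\end{equation}

\textbf{Testing}. The set $\mathcal W=\{l:|lh-\bar u|<2h\}$ has at most four elements, and all of them occur in $\psi$ for large $n$. Their bumps vanish on $(-\infty,u_t+h]$. Since the path is nondecreasing, the probability of the given history does not depend on their signs. These signs thus remain independent and uniform given the history and all other signs. Let $\mathbb P_+$ and $\mathbb P_-$ be the conditional laws when they are all $+1$ and all $-1$. Each case has conditional probability at least $1/16$.

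Put $\bar v=1/2+\lambda F(\bar u)$. Under $\mathbb P_\pm$, the event $|u_i-\bar u|\le h/200$ implies $\psi(u_i)=\pm h/32$, and so
\begin{equation}\label{eq:sep}
\pm\{q_x(u_i)-\bar v\}\ge\lambda h(1/32-3/200)\ge\lambda h/64.
\end{equation}
Consider the record of prompts and rewards in iterations $t,\dots,i$. Let $\mathbb Q$ have the same minibatch law, with independent Bernoulli$(q_z(u_t))$ rewards. It is the same in both cases. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le\frac{16}3(a-b)^2$ for $b\in[1/4,3/4]$. The chain rule therefore gives, for this record,
\[
\mathrm{KL}(\mathbb P_\pm\|\mathbb Q)\le\tfrac{16}3(w+1)BG(4.5\lambda\cdot576h)^2\le CBG\beta^2\lambda^4,
\]
with $C$ absolute. For small $\lambda$, Pinsker's inequality and the triangle inequality show that the two laws of the record are within $1/4$ in total variation. Any reward-only estimate then satisfies
\[
\mathbb P_+(\hV_i(x)\le\bar v)+\mathbb P_-(\hV_i(x)>\bar v)\ge3/4.
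\]
By \eqref{eq:conc} and \eqref{eq:sep}, the two probabilities of an error of at least $\lambda h/64$ sum to at least $1/2$. With \eqref{eq:loc}, this gives
\begin{equation}\label{eq:bayes}
\E\big[\{\hV_i(x)-q_x(u_i)\}^2\mathbf 1(1/2\le u_i\le3)\big]\ge\frac1{64}\Big(\frac{\lambda h}{64}\Big)^2\ge cn^{-2/3}.
\end{equation}
The prior does not depend on $i$. Taking $i=n$, and summing over $i\in[n/2,n]$, proves the two claims. \qed

\subsection{Proof of Theorem \ref{thm:slow}}

Constants may now depend on all fixed quantities.

\textbf{Upper bound}. Lemma~\ref{lem:block} gives
\[
\E e_{k+1}^2\le(1-a_k)\E e_k^2+C\{a_k^2/\ell_k+\bar\eta_k^2(\Gamma_k+1)\}.
\]
Let $w_k=k^{2/3}/a_k=k^{5(1+\alpha)/6}$. Since $ka_k\to\infty$, we have $w_{k+1}(1-a_k)\le w_k-k^{2/3}/2$ for large $k$. Multiply by $w_{k+1}$ and sum up to the block $k_n\asymp n^{3/5}$ that contains $n$. Using $e_k^2\le1$ for the initial blocks, we obtain
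\[
\sum_{k\le k_n}\ell_k\E e_k^2\le C+C\sum_{k\le k_n}\{a_k+w_k\bar\eta_k^2(\Gamma_k+1)\}.
\]
Because $\alpha\ge3/5$, we have $\ell_k^2\le4w_k$ and $w_k\bar\eta_k^2\le a_k$. By \eqref{eq:d}, the same right side therefore bounds $\sum_{i\le n}\E d_i^2$. As $R_i\le2\E e_k^2+2M^2\E d_i^2$,
\[
\sum_{i\le n}R_i\le C\sum_{k\le k_n}a_k+C\max_{k\le k_n}(w_k\bar\eta_k)\sum_k\bar\eta_k\Gamma_k\le Ck_n^{5(1-\alpha)/6}\le Cn^{(1-\alpha)/2}.
\]

\textbf{Lower bound}. Let $1/2<\alpha<1$, $\epsilon=(\sum_{j\le n}\eta_j)^{-1/2}$ and $w=n^{(1+\alpha)/2}$. Take $n$ large enough that $\epsilon\le1$. The parameter is a scalar $u$, with $u_1=0$. A completion is a pair $(A,K)\in\{0,1\}\times\mathbb Z$ with independent coordinates, where
\[
\mathbb P(A=1)=\tfrac12+\lambda\sin(\epsilon u),\qquad\mathbb P(K=l)=f_u(l)\propto\frac1{1+(l-\lambda u)^2}.
\]
The normalizer of $f_u$ lies between two positive constants. The first two derivatives of the log-likelihood are uniformly $O(\lambda)$, so Lemma~\ref{lem:label} applies for a small constant $\lambda\le1/4$. With $\chi_z$ as above and independent uniform signs $\omega_l$, let the reward for prompt $z$ be Bernoulli with mean
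\[
\tfrac38+\tfrac14A+\chi_z\delta\omega_K,\qquad 0<\delta\le\tfrac18.
\]
Then $J(u)=1/2+(\lambda/4)\sin(\epsilon u)$ and $V_u(x)=J(u)+\delta\sum_lf_u(l)\omega_l$.

Define $\bar u_1=0$ and $\bar u_{j+1}=\bar u_j+\eta_jJ'(\bar u_j)$. For $j\le n$ we have $0\le\epsilon\bar u_j\le1$, so successive points are at least $\lambda\epsilon\eta_n/8\ge c/w$ apart. By \eqref{eq:unb}, for every $\omega$,
\[
\E(u_{j+1}-\bar u_{j+1})^2\le(1+\epsilon^2\eta_j)^2\E(u_j-\bar u_j)^2+M^2\eta_j^2.
\]
Hence $\E(u_j-\bar u_j)^2\le C_0:=e^2M^2\sum_{l\ge1}\eta_l^2$ for $j\le n$. The inequality $1+s^2\le2(1+t^2)\{1+(s-t)^2\}$ now gives $\E f_{u_j}(l)\le C/\{1+(l-\lambda\bar u_j)^2\}$. Summing over $j$, the expected number of completions with $K=l$ is at most $Cw$, for every $l$ and $\omega$.

Fix $i\le n$, condition on $x\in\B_i$, and let $\mathcal D$ be the data through iteration $i$. By the chain rule and convexity, the divergence between the laws of $\mathcal D$ given $\omega_l=1$ and given $\omega_l=-1$ is at most $C\delta^2w$. Choose $\delta^2=c/w$ so that their total variation distance is at most $1/4$. This distance equals $\E|\E(\omega_l|\mathcal D)|$, and thus $\E\mathrm{Var}(\omega_l|\mathcal D)\ge3/4$.

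The policy family does not depend on $\omega$. Therefore $u_i$ is a function of $\mathcal D$, the likelihood factorizes over $l$, and the signs are independent given $\mathcal D$. The Bayes risk at iteration $i$ is then at least
\[
\delta^2\,\E[f_{u_i}(l)^2\,\mathrm{Var}(\omega_l|\mathcal D)],\qquad l=\lfloor\lambda\bar u_i\rfloor.
\]
With probability at least $3/4$, $|u_i-\bar u_i|\le2\sqrt{C_0}$ and hence $f_{u_i}(l)\ge c'$. The posterior variance is at most one, so the display is at least $\delta^2c'^2/2$. Summing over $i$ gives $cn/w=cn^{(1-\alpha)/2}$. Lemma~\ref{lem:label} completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:grad}}

Consider any $\F_i$-measurable baseline with error $\varepsilon_i(x)$. Then
\[
\hg_i-\hg_i^{\,\rm or}=-\frac1{BG}\sum_{x\in\B_i}\sum_g\varepsilon_i(x)S_{\theta_i}(x,Y_i^{(x,g)}).
\]
Given $\F_i$ and $\B_i$, the summands are independent and centered. Hence
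\[
\E\|\hg_i-\hg_i^{\,\rm or}\|^2=\frac1{BGm}\sum_x\E\big[\varepsilon_i(x)^2\,\E_i\|S_{\theta_i}(x,Y)\|^2\big].
\]
Theorem~\ref{thm:value}(i) gives the upper bound. In the expected inner product with $\hg_i^{\,\rm or}-\nabla J(\theta_i)$, only terms from the same completion remain. They are multiples of $\E_i[\|S_{\theta_i}\|^2(Z-V_{\theta_i})]$, which vanishes under Assumption~\ref{a:un}.

For the lower bound, use the instances of Theorem~\ref{thm:lower}(ii). When $u_i\in[1/2,3]$, they satisfy $\E_i S_{u_i}^2=q_x'^2/\{q_x(1-q_x)\}\ge\lambda^2/4$. Apply \eqref{eq:bayes} with the baseline as the estimate. \qed

\subsection{Proof of Theorem \ref{thm:policy}}

\textbf{Part (i)}. Smoothness, \eqref{eq:unb} and Theorem~\ref{thm:grad} give
\[
\Delta_{i+1}\le\Delta_i-(\eta_i-L\eta_i^2/2)\gamma_i^2+\tfrac12L\eta_i^2(\nu+C/i).
\]
Put $c_*=L\beta^2\nu/\{2(\kappa-1)\}$ and $y_i=(\Delta_i-c_*/i)_+$. By Assumption~\ref{a:pl} and $1/(i+1)\ge1/i-1/i^2$, for large $i$,
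\[
y_{i+1}\le(1-\kappa/i+C/i^2)y_i+C/i^3.
\]
The product of these coefficients from $i$ to $n-1$ is at most $C(i/n)^\kappa$. Thus $y_n\le Cn^{-\kappa}(1+\sum_{i<n}i^{\kappa-3})$, which gives the three cases.

\textbf{Part (ii)}. Let the runs coincide until iteration $\lceil\rho n\rceil$. Afterwards use the same minibatches, and couple each pair of completions maximally, independently across pairs. By Lemma~\ref{lem:ratio}, a pair differs with conditional probability at most $M\|\theta_i-\theta_i'\|/2$. In that case the summands in \eqref{eq:update} differ by at most $2M$. Otherwise they differ by at most $C(\|\theta_i-\theta_i'\|+|\varepsilon_i(x)|)$.

Let $D_i=\E\|\theta_i-\theta_i'\|^2$. Jensen's inequality and Theorem~\ref{thm:value}(i) give $\E\|\hg_i-\hg_i'\|^2\le C(D_i+\sqrt{D_i}+1/i)$. Both gradients are unbiased given the joint past, and $\sqrt{D_i}\le iD_i+1/i$. Therefore
\[
D_{i+1}\le(1+L\eta_i)^2D_i+\eta_i^2\E\|\hg_i-\hg_i'\|^2\le(1+C/i)D_i+C/i^3.
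\]
Starting from $D_{\lceil\rho n\rceil}=0$, we get $D_n\le C_\rho n^{-2}$. Smoothness gives
\[
|\E J(\theta_n')-\E J(\theta_n)|\le\gamma_n\sqrt{D_n}+LD_n/2,
\]
and $\gamma_n\to0$ by Lemma~\ref{lem:move}(c). Under Assumption~\ref{a:pl}, repeat part (i) with $M^2$ as the bound on the gradient MSE. This yields $\Delta_n=O(1/n)$ without Assumption~\ref{a:un}. Parts (a) and (c) of Lemma~\ref{lem:move} then give $\gamma_n^2=O(1/n)$. \qed

\section{Lemmas}\label{sec:lem}

\begin{lemma}\label{lem:ratio}
Under Assumption~\ref{a:bd},
\[
\Big|\frac{\pi_\theta(y|x)}{\pi_{\theta'}(y|x)}-1\Big|\le e^{M\|\theta-\theta'\|}-1,\qquad\sum_y|\pi_\theta(y|x)-\pi_{\theta'}(y|x)|\le M\|\theta-\theta'\|.
\]
Moreover, $V_\theta(x)$ is $M$-Lipschitz and $\sigma^2_\theta(x)$ is $3M$-Lipschitz in $\theta$.
\end{lemma}
\begin{proof}
The log-likelihood is $M$-Lipschitz, which gives the first bound. The second follows by summing $|s-t|\le\frac12(s+t)|\log s-\log t|$. Apply it to the means of $Z$ and $Z^2$ for the last claim.
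\end{proof}

\begin{lemma}[Movement of the iterates]\label{lem:move}
Suppose Assumptions \ref{a:iid}--\ref{a:sm} hold and $\eta_i=\beta i^{-\alpha}$ with $1/2<\alpha\le1$. For $s\le t$:
\begin{enumerate}[label=(\alph*)]
\item $\sum_{j\ge s}\eta_j\gamma_j^2\le\Delta_s+\frac12LM^2\sum_{j\ge s}\eta_j^2$.
\item $\E\|\theta_t-\theta_s\|^2\le2(t-s)\sum_{j=s}^{t-1}\eta_j^2\gamma_j^2+2M^2\sum_{j=s}^{t-1}\eta_j^2$.
\item If $\alpha=1$, then $\zeta_s:=1/s+\sum_{j\ge s}\gamma_j^2/j$ decreases to zero, $\E\|\theta_t-\theta_s\|^2\le C(t/s)\zeta_s$, and $\gamma_s^2\le C\zeta_s$.
\end{enumerate}
\end{lemma}
\begin{proof}
Smoothness and \eqref{eq:unb} give $\Delta_{j+1}\le\Delta_j-\eta_j\gamma_j^2+LM^2\eta_j^2/2$. Summing proves (a). For (b), split $\theta_t-\theta_s$ into $\sum_j\eta_j\nabla J(\theta_j)$ and a martingale. Apply Cauchy--Schwarz to the first part and orthogonality to the second. The first two claims in (c) follow from (a) and (b). For the third, average $\gamma_s^2\le2\gamma_j^2+2L^2\E\|\theta_j-\theta_s\|^2$ over $s\le j<2s$.
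\end{proof}

\begin{lemma}[One block of TAE]\label{lem:block}
Suppose Assumptions \ref{a:iid} and \ref{a:bd} hold, $\eta_i=\beta i^{-\alpha}$ with $3/5\le\alpha\le1$, and $0<a_k\le1$. For $i\in I_k$,
\[
d_i\le C\ell_k\bar\eta_k,\qquad\E_iW_i=a_k,\qquad|W_i-a_k|\le Cd_i,\qquad|\varepsilon_i-e_k|\le Md_i,
\]
and
\begin{align}
\E e_{k+1}^2&\le(1-a_k)^2\E e_k^2+\ell_k^{-2}\sum_{i\in I_k}\E U_i^2,\label{eq:rec}\\
\E(U_i^2|\F_i)&=\frac{\E_i[W_i^2(Z-v_k)^2]+(G-1)\{\E_i[W_i(Z-v_k)]\}^2}{pG}\le\frac Cp(a_k^2+d_i^2).\label{eq:U}
\end{align}
Under Assumption~\ref{a:sm}, also
\begin{equation}\label{eq:d}
\E d_i^2\le C\ell_k\bar\eta_k^2(\Gamma_k+1),\qquad\sum_k\bar\eta_k\Gamma_k\le C.
\end{equation}
The constants depend only on $\beta$ and $M$, and in \eqref{eq:d} on $L$.
\end{lemma}
\begin{proof}
At most $2\ell_k$ steps, each of length at most $C\bar\eta_k$, separate $\theta_i$ from either checkpoint. This bounds $d_i$, and shows that $d_i\le C$. Next,
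\[
W_i-a_k=\Big(\frac{\pi_{\vartheta_k}}{\pi_{\theta_i}}-1\Big)-(1-a_k)\Big(\frac{\pi_{\vartheta_{k-1}}}{\pi_{\theta_i}}-1\Big).
\]
Both brackets have mean zero under $\E_i$. Lemma~\ref{lem:ratio} gives the bounds on $W_i-a_k$ and $\varepsilon_i-e_k$. Equation \eqref{eq:U} follows because $x$ is sampled with probability $p$ and its completions are conditionally independent.

The checkpoints and $v_k$ are known at the start of the block. For each $i\in I_k$,
\[
\E(U_i|\F_i)=\E_i[W_i(Z-v_k)]=V_{\vartheta_k}-v_k+(1-a_k)e_k.
\]
Clipping cannot increase the distance to $V_{\vartheta_k}\in[0,1]$, so
\[
|e_{k+1}|\le\Big|(1-a_k)e_k+\ell_k^{-1}\sum_{i\in I_k}\{U_i-\E(U_i|\F_i)\}\Big|.
\]
The martingale differences are orthogonal to each other and to $e_k$. This proves \eqref{eq:rec}. Finally, \eqref{eq:d} follows from Lemma~\ref{lem:move}(a) and (b).
\end{proof}

\begin{lemma}[From random to deterministic rewards]\label{lem:label}
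Let a policy family with scalar parameter satisfy $|S_u|\le M$ and $\sum_y|\partial_u^2\pi_u(y|z)|\le L$. Fix $u_1$ and a prior on reward means $q(z,y)$. Suppose that, with independent Bernoulli rewards having these means, every procedure has Bayes risk at least $b_i$ at each iteration $i\le n$. Then for every $\epsilon>0$ there is a prior on $\mathcal P$ under which every procedure has Bayes risk at least $b_i-\epsilon$ for each $i\le n$.
\end{lemma}
\begin{proof}
Append an independent uniform label $j\in\{1,\dots,\Lambda\}$ to each completion. Given $q$, draw the values $r(z,y,j)\sim\mathrm{Bernoulli}(q(z,y))$ independently, once and for all. Every resulting instance belongs to $\mathcal P$.

The deterministic and random reward experiments can be coupled to agree until a label repeats. Within $n$ iterations, a repeat has probability at most $(nBG)^2/\Lambda$. In the random reward experiment the labels are independent randomization, so the bounds $b_i$ still hold after conditioning on them.

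By \eqref{eq:unb} and Lemma~\ref{lem:ratio}, $\pi_{u_i}\le C_n\pi_{u_1}$ for $i\le n$. The values of $x$ at $u_i$ in the two experiments therefore have expected absolute difference at most
\[
C_n\sum_y\pi_{u_1}(y|x)\,\E\Big|\frac1\Lambda\sum_jr(x,y,j)-q(x,y)\Big|\le C_n\Lambda^{-1/2}.
\]
Estimates may be clipped to $[0,1]$ without increasing their risk. The two risks then differ by an amount that tends to zero as $\Lambda\to\infty$, uniformly over procedures.
\end{proof}

\end{document}
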